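# Global density control of multi-agent swarms via leader-follower plasticity: the role of a plastic majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swarm model of Maffettone, Boldini, di Bernardo and Porfiri, a fraction $p$ of the agents can switch between leading and following, and a target density is feasible when $p$ exceeds a threshold $\hat p$. We ask when the target can be stabilized from every initial state, with bounded controls and densities that stay positive. We work on a torus of any dimension, with bounded interaction kernels and smooth positive data. We first remove the smallness and isotropy hypotheses from their stability theorem and obtain an exponential rate. Their law need not preserve positivity, so we design a time-scheduled feedback that does. For kernels deriving from an even potential, of any strength, it is globally exponentially stabilizing if $p>\max\{\hat p,\,1/2,\,1-e^{-H}\}$. Here $H$ is the relative entropy of the non-plastic agents' steady profile with respect to the uniform density. Counterexamples valid against all controls show that $1/2$ cannot be lowered and that, in dimension three, the entropy term cannot be dropped. Finally, $p>\hat p$ alone suffices for all targets and noise levels exactly when the potential has no negative non-constant Fourier mode.

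## 1. Introduction

Large swarms are often steered through a subset of their members. At the continuum level, leader-follower models allow for role changes [4] and for explicit feedback laws [2]; see [3] for a review. Maffettone, Boldini, di Bernardo and Porfiri [1] combined these features. Their swarm consists of leaders, plastic followers that can become leaders, and non-plastic followers. They identified the threshold $\hat p$ on the plastic fraction above which a target $\bar\rho$ is a positive steady state. Their global stability theorem [1, Secs. 3.3 and 6.2] gives convergence of the errors in $L^2$ if, in addition,
$$\sum_{i=1}^d\|\bar\rho_{x_i}\|_2\,\|f_i\|_2<2D, \tag{1}$$
where $f$ is the interaction kernel and $D$ the diffusion coefficient. For $d>1$, an isotropy hypothesis is also imposed, which makes the drift a gradient.

Two questions remain. First, the simulations in [1] suggest that (1) is conservative. Second, the control divides by the leaders' density, whose positivity is verified at steady state but assumed during the transient. The second question is the harder one, because non-plastic followers interact with each other and may form clusters that the other agents cannot break.

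Other results do not settle it. The global theorems of [2] concern followers that do not interact with each other. For interacting followers on a finite graph, [5] proves local approximate controllability. Kalise, Moschen and Pavliotis stabilize McKean–Vlasov equations by spectral feedback [6], and have characterized when actuating a single species suffices [7]; these results are local too. We know of no earlier global result that keeps all densities positive under arbitrarily strong interactions.

Here, for bounded kernels and smooth positive data, we establish the following.

- The closed-loop equations of [1] converge exponentially in $L^\infty$, with neither (1) nor isotropy (Theorem 2).
- For potential kernels, a new feedback is globally exponentially stabilizing and preserves positivity if $p>\max\{\hat p,1/2,1-e^{-H}\}$. A less explicit condition covers all bounded kernels. This is the main result (Theorem 3).
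- None of the three terms can be dropped (Theorems 1, 5 and 6, the last for $d=3$), and $1/2$ is the best constant.
- Among potential kernels, we characterize those for which feasibility always implies global stabilizability (Corollary 1).

The main idea is to let the plastic agents imitate shifted copies of the non-plastic ones. This doubles the symmetry of the drift, and the non-plastic followers inherit the symmetry through diffusion. Finitely many doublings erase any initial pattern.

Splitting a population into equally spaced clusters recalls coordinated reset stimulation [8], in which oscillators are stimulated directly. The slow deformation that follows our doublings is the quasi-static method of Coron and Trélat [9]. Theorem 4 adapts free-energy arguments from [10, 11], and barriers to constrained control are known for reaction-diffusion equations [12].

Section 2 sets up the problem. Section 3 contains the design and its analysis, Section 4 the obstructions, and Section 5 the conclusions. Two parabolic estimates are proved in the appendices.

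## 2. Problem Statement

We rescale the domain of [1] to $\Omega=\mathbb R^d/\mathbb Z^d$, $d\ge1$, so that the uniform density is $1$. We write $|x|$ for the distance to the origin. Let $D>0$, $f\in L^\infty(\Omega;\mathbb R^d)$, $F=\|f\|_\infty$, and
$$\mathcal L_\rho\xi=D\Delta\xi-\nabla\cdot[\xi\,(f*\rho)].$$
The densities of leaders, plastic followers and non-plastic followers obey
$$\rho^L_t=\mathcal L_\rho\rho^L-\nabla\cdot(\rho^Lu)+q,\qquad \rho^F_t=\mathcal L_\rho\rho^F-q,\qquad \eta^F_t=\mathcal L_\rho\eta^F, \tag{2}$$
where $\rho=\rho^L+\rho^F+\eta^F$. The controls are the velocity $u$ and the reacting term $q$.

The plastic density $\sigma=\rho^L+\rho^F$ has mass $p\in(0,1)$, and $\eta^F$ has mass $\Phi=1-p$. We set $\mu=\eta^F/\Phi$. A *state* is a smooth, strictly positive triple $z=(\rho^L,\rho^F,\eta^F)$ with these masses, and $\|z\|_\infty$ is the largest sup norm of its components.

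We call $f$ a *potential kernel* if $f=-\nabla W$ with $W$ even and Lipschitz. The Fourier coefficients of $W$ are denoted by $\hat W(k)$. For $d=1$, every bounded odd kernel is potential.

Let $\mathcal P$ be the set of smooth, strictly positive probability densities. For $\nu\in\mathcal P$, let $\Pi[\nu]\in\mathcal P$ be the unique solution of $\mathcal L_\nu\Pi[\nu]=0$ (Appendix A). We have $\Pi[1]=1$ and, for potential kernels,
$$\Pi[\nu]=e^{-W*\nu/D}\Big/\int_\Omega e^{-W*\nu/D}. \tag{3}$$
Given a target $\bar\rho\in\mathcal P$, define
$$\hat p(\nu)=1-\min_\Omega\frac{\nu}{\Pi[\nu]},\qquad \hat p=\hat p(\bar\rho),\qquad \bar\mu=\Pi[\bar\rho],\qquad H=\int_\Omega\bar\mu\log\bar\mu .$$
For potential kernels, $\hat p$ is the threshold of [1]. For a desired leaders-to-followers ratio $\hat r>0$, put $\theta=\hat r/(1+\hat r)$ and
$$\bar\sigma=\bar\rho-\Phi\bar\mu,\qquad \bar z=\big(\theta\bar\sigma,\,(1-\theta)\bar\sigma,\,\Phi\bar\mu\big).$$
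The triple $\bar z$ is strictly positive exactly when $p>\hat p$.

A solution of (2) on $[0,\infty)$ is *admissible* if it is continuous and piecewise smooth in time, smooth in space, has nonnegative densities, and has bounded $u$. The target is *reachable* from $z_0$ if $\|\rho(t)-\bar\rho\|_2\to0$ along some admissible solution starting at $z_0$.

The target is *globally stabilizable* if there are a feedback and constants $C_1,\lambda_1>0$ with the following property. From every state $z_0$, the closed-loop solution is admissible, $q$ is bounded, all three densities are bounded away from zero, and
$$\|z(t)-\bar z\|_\infty\le C_1e^{-\lambda_1t}\|z_0-\bar z\|_\infty,\qquad t\ge0. \tag{4}$$
The feedback may use a clock and the initial measurement. The bounds on the controls and the lower bounds on the densities may depend on $z_0$.

## 3. Control Design

### 3.1 Response of the non-plastic followers

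Let $U(t,s)$ be the solution operator of $\xi_t=D\Delta\xi-\nabla\cdot(\xi v)$, where $v(x,t)$ is measurable and $|v|\le F$. This includes $v=f*\rho$ whenever $\rho(t)$ is a probability density.

**Lemma 1 (Uniform mixing).** *There are $C_0\ge1$ and $\lambda>0$, depending only on $d,D,F$, such that:*

*(a) if $\xi$ is a probability density and $t\ge s+1$, then $C_0^{-1}\le U(t,s)\xi\le C_0$, and the $C^{1/2}$ seminorm of $U(t,s)\xi$ is at most $C_0$;*

*(b) $\|U(t,s)\xi\|_\infty\le C_0\|\xi\|_\infty$, and $\|U(t,s)\xi\|_\infty\le C_0e^{-\lambda(t-s)}\|\xi\|_\infty$ if $\int\xi=0$;*

*(c) $\|U(t,s)\nabla\cdot g\|_\infty\le C_0(t-s)^{-1/2}e^{-\lambda(t-s)}\|g\|_\infty$ for smooth vector fields $g$.*

The proof is in Appendix A. By (a), $C_0^{-1}\le\Pi[\nu]\le C_0$ for every $\nu\in\mathcal P$.

If $\mu_t=\mathcal L_\rho\mu$, the difference $\xi=\mu-\Pi[\nu]$ has zero mean and solves
$$\xi_t=\mathcal L_\rho\xi-\nabla\cdot\big[\Pi[\nu]\,f*(\rho-\nu)\big].$$
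Duhamel's formula then gives the tracking estimate
$$\|\mu(t)-\Pi[\nu]\|_\infty\le C_0e^{-\lambda(t-s)}\|\mu(s)-\Pi[\nu]\|_\infty+C_0^2F\int_s^t\frac{e^{-\lambda(t-\tau)}}{\sqrt{t-\tau}}\|\rho(\tau)-\nu\|_1\,d\tau. \tag{5}$$

**Theorem 1 (Feasibility is necessary).** *If $\bar\rho$ is reachable from some state, then $p>\hat p$, and $\mu\to\bar\mu$ uniformly along any admissible solution that reaches it.*

*Proof.* The convergence of $\mu$ follows from (5) with $\nu=\bar\rho$. The density $\sigma/p$ solves a Fokker–Planck equation with the bounded drift $f*\rho+u\rho^L/\sigma$, where the quotient is set to zero if $\sigma=0$. Lemma 1(a), with a larger $F$, gives $\sigma\ge c>0$ for $t\ge1$. In the limit, $\bar\rho-\Phi\bar\mu\ge c$. ∎

### 3.2 Design of the velocity field and of the reacting term

Suppose that $\rho^L>0$, and let $A^L,A^F$ be smooth with $\int(A^L+A^F)=0$. Choose
$$q=\mathcal L_\rho\rho^F-A^F,\qquad u=\frac1{\rho^L}\nabla\Delta^{-1}\big(\mathcal L_\rho\sigma-A^L-A^F\big). \tag{6}$$
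Substitution in (2) gives $\rho^L_t=A^L$ and $\rho^F_t=A^F$. We use two choices of these rates.

*The law of [1].* Take gains $K,K_{FL},K_{LF}>0$ with $K_{FL}/K_{LF}=\hat r$. Put $a=K_{FL}+K_{LF}$, $b=K_{FL}-K_{LF}$ and $\rho^*=\rho^L-\rho^F$. The law of [1] selects the rates so that
$$\rho_t=K(\bar\rho-\rho),\qquad \rho^*_t=-a\rho^*+b(\rho-\eta^F),\qquad \eta^F_t=\mathcal L_\rho\eta^F. \tag{7}$$
These equations can be solved successively for all time, whatever the signs of $\rho^L$ and $\rho^F$.

*The transfer law.* A *plan* for the total density is an expression
$$R=R_\circ(x,t)+\sum_jc_j(t)P_j\mu$$
that is a probability density whenever $\mu$ is. The sum is finite, the coefficients are smooth, and each $P_j$ is an average of translations.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. With $S=R-\Phi\mu$, we impose
$$\rho^L=(1-\chi(t))\rho^L_0+\chi(t)\,\theta S,\qquad \rho^F=(1-\chi(t))\rho^F_0+\chi(t)(1-\theta)S. \tag{8}$$
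To enforce (8), differentiate its right-hand sides in time, replace $\mu_t$ by $\mathcal L_\rho\mu$, and use the results as $A^L,A^F$ in (6).

Under (8), $\rho=(1-\chi)(\sigma_0+\Phi\mu)+\chi R$ is a probability density, and $\rho=R$ for $t\ge1$. Thus $\mu_t=\mathcal L_\rho\mu$ is a closed semilinear equation with drift bounded by $F$. It has a unique local solution by contraction, and Lemma 1(b) excludes blow-up. The solution is positive. It is also smooth, by parabolic bootstrapping, since $f*$ and $P_j$ preserve Hölder classes. What remains to be checked for a given plan is that $S>0$.

### 3.3 Stability analysis

**Theorem 2 (Convergence without smallness or isotropy).** *Let $f$ be any bounded kernel and let $0<\lambda_1<\min\{\lambda,K,a\}$. There is $C_1$ such that the solution of (7) satisfies (4) for every initial state.*

*If $p>\hat p$, there is also $\delta>0$ such that, for $\|z_0-\bar z\|_\infty\le\delta$, the densities stay bounded away from zero and $u,q$ are bounded.*

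*Proof.* We have $\rho-\bar\rho=e^{-Kt}(\rho_0-\bar\rho)$. Inserting this in (5) with $\nu=\bar\rho$ gives
$$\|\mu(t)-\bar\mu\|_\infty\le Ce^{-\lambda_1t}\|z_0-\bar z\|_\infty .$$
The same bound follows for $\sigma-\bar\sigma$. Since $b/a=2\theta-1$, the error $e^*=\rho^*-(2\theta-1)\bar\sigma$ solves $e^*_t=-ae^*+b(\sigma-\bar\sigma)$, so it obeys this bound too. This proves (4).

If $p>\hat p$, let $c>0$ be the smallest value of the components of $\bar z$, and take $\delta=c/(2C_1)$. Then all densities stay above $c/2$. The function $\rho$ is bounded in every $C^k$, uniformly in time. So is $\eta^F$, by Schauder estimates, and hence so is $\rho^*$. The controls (6) are therefore bounded. ∎

Section 4 shows that the restriction on $z_0$ in the second statement cannot be removed in general. To obtain a global result, we precede the law of [1] with a transfer.

**Lemma 2 (Hand-over).** *Let $p>\hat p$. Suppose that a plan and a time $T_*\ge1$, both independent of $z_0$, give $S>0$ on $[0,T_*]$ and $\|z(T_*)-\bar z\|_\infty\le\delta$ for every state $z_0$. Then $\bar\rho$ is globally stabilizable.*

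*Proof.* If $\|z_0-\bar z\|_\infty\le\delta$, apply the law of [1] at once. Otherwise, apply the transfer law until $T_*$ and the law of [1] afterwards.

On $[0,T_*]$ the densities are smooth and positive, so the controls are bounded there. By (8) and Lemma 1(b), on this interval,
$$\|z(t)-\bar z\|_\infty\le C(1+\|z_0\|_\infty)\le C'\|z_0-\bar z\|_\infty ,$$
where the last step uses $\|z_0-\bar z\|_\infty>\delta$. Theorem 2 handles $t\ge T_*$. ∎

### 3.4 Global stabilization

Define
$$p^\dagger=\inf\ \sup_{s\in[0,1]}\hat p(\nu_s),$$
where the infimum is over smooth paths $(\nu_s)$ in $\mathcal P$ from $\nu_0=1$ to $\nu_1=\bar\rho$. Clearly $p^\dagger\ge\hat p$. The straight segment gives $p^\dagger\le1-C_0^{-1}\min\bar\rho<1$.

**Theorem 3 (Global stabilization by a plastic majority).** *Let $d\ge1$, $D>0$ and $\bar\rho\in\mathcal P$.*

*(i) For every bounded kernel, $\bar\rho$ is globally stabilizable if $p>\max\{1/2,\,p^\dagger\}$.*

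*(ii) For every potential kernel, $\bar\rho$ is globally stabilizable if*
$$p>\max\Big\{\hat p,\ \frac12,\ 1-e^{-H}\Big\}. \tag{9}$$

*Proof.* We build a plan in Steps 1–3, which prove (i). Step 4 deduces (ii).

*Step 1: the symmetries.* Choose an integer $N\ge1$ with $C_0(\sqrt d\,2^{-N})^{1/2}\le1$, and put $n=Nd$. Halving the mesh in one coordinate at a time gives subgroups
$$\{0\}=G_0\subset G_1\subset\dots\subset G_n=(2^{-N}\mathbb Z)^d/\mathbb Z^d,$$
each of index two in the next. Set $G_{n+1}=\Omega$. Let $P_j$ be the average over the translations in $G_j$, so that $P_0\mu=\mu$ and $P_{n+1}\mu=1$. For $t\ge1$,
$$2P_j\mu\ge P_{j-1}\mu,\qquad 1\le j\le n+1. \tag{10}$$
For $j\le n$, this holds because $2P_j\mu$ is the sum of $P_{j-1}\mu$ and one of its translates. For $j=n+1$, note that $P_n\mu$ is a Riemann sum for $\int\mu$. The Hölder bound in Lemma 1(a) therefore gives $|P_n\mu-1|\le1$.

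*Step 2: dispersal.* Put $\varepsilon=1-2\Phi>0$ and
$$R_j=2\Phi P_j\mu+\varepsilon .$$
These are probability densities, and $R_{n+1}=1$. Let $T\ge2$ satisfy $C_0^2e^{-\lambda(T-1)}\le\varepsilon$, and set $t_1=(n+2)T$. Take $R=R_0$ on $[0,T]$, where $S=\Phi\mu+\varepsilon>0$. For $1\le j\le n+1$, take
$$R=\big(1-\chi(t-jT)\big)R_{j-1}+\chi(t-jT)R_j\qquad\text{on }[jT,(j+1)T].$$

On $[jT+1,t_1]$, the total density is a convex combination of the $R_i$ with $i\ge j$. It is therefore exactly $G_j$-invariant, and $P_j$ commutes with $\mathcal L_\rho$. Hence $\mu-P_j\mu$ is a zero-mean solution of the linear equation $\xi_t=\mathcal L_\rho\xi$ on this interval. Its sup norm at time $jT+1$ is at most $C_0$, so Lemma 1(b) gives
$$\|\mu-P_j\mu\|_\infty\le\varepsilon\qquad\text{on }[(j+1)T,t_1]. \tag{11}$$
For $j=0$, (11) is trivial.

On $[jT,(j+1)T]$, inequality (10) shows that both $R_{j-1}$ and $R_j$ are at least $\Phi P_{j-1}\mu+\varepsilon$. Using (11) with index $j-1$, we obtain
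$$S\ge\varepsilon-\Phi\|\mu-P_{j-1}\mu\|_\infty\ge p\varepsilon>0 .$$
Thus $S>0$ on $[0,t_1]$, and $\rho=1$ on $[t_1-T+1,t_1]$.

*Step 3: slow deformation.* Choose a path with $p':=\sup_s\hat p(\nu_s)<p$. Along it,
$$\nu_s-\Phi\Pi[\nu_s]\ge(p-p')\Pi[\nu_s]\ge(p-p')/C_0. \tag{12}$$
On $[t_1,t_1+T]$, take $R=\nu_{\chi((t-t_1)/T)}$. For $t$ in this interval and $\tau\in[t-T+1,t]$, we have
$$\|\rho(\tau)-\rho(t)\|_1\le C(t-\tau)/T.$$
Apply (5) with $s=t-T+1$ and $\nu=\rho(t)$. This yields
$$\|\mu(t)-\Pi[\rho(t)]\|_\infty\le C'/T,$$
with $C'$ independent of $T$ and $z_0$.

Enlarge $T$ so that $C'/T<\min\{\delta,(p-p')/C_0\}$. Then $S>0$ on $[t_1,t_1+T]$, by (12). At $T_*=t_1+T$ we have $\rho=\bar\rho$, so (8) gives $\|z(T_*)-\bar z\|_\infty\le\|\mu(T_*)-\bar\mu\|_\infty<\delta$. Lemma 2 proves (i).

*Step 4: potential kernels.* Take $\nu_s=1-s+s\bar\rho$. By (3), $\Pi[\nu_s]=\bar\mu^s/Z_s$, and Jensen's inequality gives
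$$Z_s=\int\bar\mu\,e^{-(1-s)\log\bar\mu}\ge e^{-(1-s)H}.$$
Let $c=\min\{1-\hat p,e^{-H}\}$. Then $c\bar\mu\le\bar\rho$ and $ce^H\le1$, so
$$c\,\Pi[\nu_s]\le(c\bar\mu)^s(ce^H)^{1-s}\le\bar\rho^{\,s}\le1-s+s\bar\rho=\nu_s .$$
Hence $p^\dagger\le1-c=\max\{\hat p,1-e^{-H}\}$, and (ii) follows from (i). ∎

**Remark 1.** For the uniform target, $p^\dagger=0$. Any plastic majority therefore stabilizes it globally, for every bounded kernel and every $D$.

For a general target and a potential kernel, $e^H\le\max\bar\mu\le\max\bar\rho/(1-\hat p)$. Consequently,
$$\Phi<\frac{1-\hat p}{\max\{2,\max\bar\rho\}}\ \text{ is sufficient},\qquad \Phi<1-\hat p\ \text{ is necessary}.$$
The factor between these two bounds depends on neither the kernel nor the noise.

**Remark 2.** The reacting term can be realized with bounded nonnegative switching rates. Followers become leaders at rate $\max\{q,0\}/\rho^F$, and leaders become followers at rate $\max\{-q,0\}/\rho^L$.

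A majority is unnecessary when attraction is weak. For a potential kernel, let $\gamma\ge0$ be the least constant such that
$$\int\xi\,(W*\xi)\ge-\gamma\|\xi\|_1^2\qquad\text{whenever }\int\xi=0.$$
By Parseval's identity, $\gamma\le\sum_{k\ne0}\max\{-\hat W(k),0\}$.

**Theorem 4 (Weak attraction).** *Let $f$ be a potential kernel with $\Phi\gamma<D$. Then $\bar\rho$ is globally stabilizable if and only if $p>\hat p$.*

*Proof.* Necessity is Theorem 1. For sufficiency, take the plan $R=\bar\sigma+\Phi\mu$, for which $S=\bar\sigma>0$. Put $\xi=\mu-\bar\mu$. For $t\ge1$,
$$\mu_t=\nabla\cdot(\mu\nabla\zeta),\qquad \zeta=D\log(\mu/\bar\mu)+\Phi\,W*\xi .$$
Let $\mathcal H=\int\mu\log(\mu/\bar\mu)$ and $\mathcal H'=\int\bar\mu\log(\bar\mu/\mu)$. The functional $E=D\mathcal H+\frac\Phi2\int\xi\,(W*\xi)$ satisfies $\dot E=-\int\mu|\nabla\zeta|^2$.

Pinsker's inequality gives $\mathcal H,\mathcal H'\ge\frac12\|\xi\|_1^2$. Hence
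$$E\ge(D-\Phi\gamma)\mathcal H,\qquad \int\xi\zeta\ge(D-\Phi\gamma)(\mathcal H+\mathcal H').$$
Both $\mu$ and $\bar\mu$ take values in $[C_0^{-1},C_0]$, so $\mathcal H$ and $E$ are comparable to $\|\xi\|_2^2$. By Poincaré's inequality,
$$c\|\xi\|_2^2\le\int\xi\zeta\le C\|\xi\|_2\|\nabla\zeta\|_2 .$$
Therefore $\dot E\le-c'E$, and $\|\xi(t)\|_2\to0$ uniformly in $z_0$. The Hölder bound of Lemma 1(a) upgrades this to convergence in $L^\infty$, again uniformly in $z_0$. Lemma 2 applies. ∎

**Example.** The purely repulsive exponential kernel of [1] has positive Fourier coefficients $\hat W(k)$, so $\gamma=0$. For this kernel, $p>\hat p$ is the exact condition for global stabilizability, for every $\bar\rho\in\mathcal P$ and every $D>0$.

## 4. Limits of Plasticity

The proofs in this section use only the equation for $\mu$ and the fact that $\sigma$ is nonnegative with mass $p$. They hold against every control, bounded or not. In each example $\hat p=0$, so the target is feasible. We write $v=f*\rho$.

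### 4.1 The constant one half

**Theorem 5 (A minority may fail).** *For every $d\ge1$ and $p<1/2$, there are a smooth potential kernel, a coefficient $D>0$, and a state from which $\bar\rho=1$ is not reachable.*

*Proof.* It suffices to treat $d=1$. For $d>1$, use the kernel $(f(x_1),0,\dots,0)$ and take marginals.

Let $\varphi$ be a smooth even probability density, nonincreasing on $[0,1/2]$. Since $\Phi>1/2$, we can make it so concentrated that
$$\epsilon:=\Phi\Big(1-2\int_\Omega|y|\varphi(y)\,dy\Big)-\frac12>0 .$$
Let $f$ be the odd periodic function with $f'=1-\varphi$. On $[0,1/2]$, define
$$h(r)=(1+\epsilon)r-\Phi\int_0^r\varphi,\qquad \Psi(r)=\int_0^rh .$$
Using $\varphi(rs)\ge\varphi(s/2)$, we find
$$\Psi(r)=r^2\Big[\frac{1+\epsilon}2-\Phi\int_0^1(1-s)\varphi(rs)\,ds\Big]\le-\frac\epsilon2r^2 .$$
Set
$$M^*(r)=\int_0^re^{\Psi/D}\Big/\int_0^{1/2}e^{\Psi/D},\qquad \ell^*=\int_0^{1/2}(1-M^*).$$
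Since $\Psi$ has its unique maximum at $0$, we have $\ell^*\to0$ as $D\to0$. Fix $D$ so that $\ell^*<1/4$ and $\|\varphi'\|_\infty\ell^*<\epsilon$.

Along an admissible solution, let $\dot c=v(c,t)$ with $c(0)=0$, and put
$$M(r,t)=\int_{c-r}^{c+r}\mu,\qquad \ell(t)=\int_\Omega|x-c|\,\mu=\int_0^{1/2}(1-M)\,dr .$$
Choose $\mu_0\in\mathcal P$ with $M(\cdot,0)\ge M^*$. A small constant plus a narrow bump at the origin will do, because the derivative of $M^*$ lies between two positive constants.

As long as $\|\varphi'\|_\infty\ell\le\epsilon$, the inequality $\rho\ge\Phi\mu$ gives
$$v_x(c+y)=1-(\varphi*\rho)(c+y)\le1+\epsilon-\Phi\varphi(y).$$
Thus $v(c+r)-v(c)$ and $v(c)-v(c-r)$ are both at most $h(r)$. It follows that
$$M_t=DM_{rr}-\mu(c+r)[v(c+r)-v(c)]-\mu(c-r)[v(c)-v(c-r)]\ge DM_{rr}-hM_r .$$
The function $M^*$ is a stationary solution of the corresponding equation, with the same boundary values $0$ and $1$. By comparison, $M\ge M^*$, and so $\ell\le\ell^*$.

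Since $\|\varphi'\|_\infty\ell^*<\epsilon$, continuity extends this bound to all times. The uniform density has $\ell=1/4$, so $\mu\not\to1$. Theorem 1 concludes the proof. ∎

**Remark 3.** The uniform target satisfies all the hypotheses of the stability theorem of [1], including (1), for every $p>0$. In the example above, the solution of (7) converges by Theorem 2, so its plastic density must become negative on the way. Positivity at steady state therefore does not imply positivity during the transient.

### 4.2 The entropy term

The next obstruction is of the opposite kind: the target is a cluster that sustains itself but cannot be formed.

**Theorem 6 (A majority may fail for concentrated targets).** *Let $d=3$ and $D=1$. For every $p<1$, there are a potential kernel and a target $\bar\rho\in\mathcal P$ with $\hat p=0$ that is not reachable from any state with $\mu_0=1$.*

*Proof.* Choose $\epsilon>0$, $\omega$ and $\alpha\in(0,1/4]$ such that
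$$(1+\epsilon)^2p<\omega<1,\qquad(1+\epsilon)(1-3\alpha^2/2)>1 .$$
Let $B_r$ be the ball of small radius $r$ about the origin, and let $\beta$ be its volume. Put $L=(1+\epsilon)\log(1/\beta)$ and $\kappa=8\pi rL/3$. Note that $\kappa\to0$ as $r\to0$.

Let $W$ be the zero-mean solution of
$$\Delta W=\kappa(\beta^{-1}\mathbf 1_{B_r}-1).$$
It is even and $C^1$. The periodic Green function is $-1/(4\pi|x|)+O(1)$, so Newton's formula gives, uniformly on $\Omega$,
$$W(x)=L\,w(|x|/r)+O(\kappa),\qquad w(s)=\begin{cases}-1+s^2/3,&s\le1,\\-2/(3s),&s\ge1.\end{cases}$$

*Step 1: the target.* Let $\vartheta=\alpha^2/12$. Let $\mathcal K\subset L^1$ be the closed convex set of even probability densities with mass at least $1-\vartheta$ in $B_{\alpha r}$. For $\nu\in\mathcal K$, let $\nu_{\rm in}$ be its normalized restriction to this ball, and set
$$V=w(|\cdot|/r)*\nu,\qquad V_{\rm in}=w(|\cdot|/r)*\nu_{\rm in}.$$
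Then $W*\nu=LV+O(\kappa)$ and $|V-V_{\rm in}|\le\vartheta$.

By evenness, $V_{\rm in}(x)=V_{\rm in}(0)+|x|^2/(3r^2)$ for $|x|\le(1-\alpha)r$, and $V_{\rm in}(0)\le-1+\alpha^2/3$. For larger $|x|$,
$$V_{\rm in}(x)\ge w(|x|/r-\alpha)\ge w(2\alpha)\ge V_{\rm in}(0)+\alpha^2 .$$
Writing $V_0=\sup_{B_{\alpha r/2}}V$, we deduce
$$V_0\le-1+\frac{\alpha^2}2,\qquad V\ge V_0+\frac{\alpha^2}{12}\ \text{ outside }B_{\alpha r},\qquad V\ge-\alpha^2\ \text{ outside }B_{r/\alpha^2}.$$
By (3), the mass of $\Pi[\nu]$ outside $B_{\alpha r}$ is at most
$$C_\alpha\big(e^{-L\alpha^2/12}+\beta^{-1}e^{-L(1-3\alpha^2/2)}\big),$$
which tends to zero with $r$.

For small $r$, formula (3) thus maps $\mathcal K$ continuously into an equi-Lipschitz subset of itself. Schauder's theorem gives a fixed point $\bar\rho=\Pi[\bar\rho]$. It is positive, and smooth by bootstrapping. Moreover, $\bar\mu=\bar\rho$, $\hat p=0$, and
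$$\max\bar\mu\ge(1-\vartheta)/(\alpha^3\beta)>1/\beta .$$

*Step 2: the barrier.* Consider an admissible solution with $\mu_0=1$. As long as $\mu\le\beta^{-\omega}$, every set $\mathcal A$ of measure $m>0$ satisfies
$$-\int_{\mathcal A}\nabla\cdot v=\kappa\int_{\mathcal A}\big(\beta^{-1}\mathbf 1_{B_r}*\rho-1\big)<Q(m):=\kappa\big[p\min\{m/\beta,1\}+\min\{m/\beta^\omega,1\}\big].$$
The first term in $Q$ bounds the contribution of $\sigma$, and the second that of $\Phi\mu$.

We use the asymptotically Euclidean isoperimetric inequality on compact manifolds [13, App. C]. It provides $m_0\in(0,1/2]$, depending only on $\epsilon$, such that sets of measure $m\le m_0$ in $\Omega$ have perimeter at least $\mathcal I(m)$, where
$$\mathcal I(m)^2=(36\pi m^2)^{2/3}/(1+\epsilon).$$
Direct integration gives
$$\int_0^\infty\frac Q{\mathcal I^2}\,dm=(1+\epsilon)L\big(p+\beta^{(1-\omega)/3}\big).$$
Lemma 3 in Appendix B now yields
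$$\mu\le\frac2{m_0}\,\beta^{-(1+\epsilon)^2(p+\beta^{(1-\omega)/3})}<\beta^{-\omega}$$
for small $r$. By continuity, $\mu<\beta^{-\omega}$ for all times. Since $\max\bar\mu>1/\beta$, we have $\mu\not\to\bar\mu$, and Theorem 1 applies. ∎

### 4.3 When feasibility is enough

**Theorem 7 (One unstable mode obstructs small fractions).** *Let $f$ be a potential kernel with $\hat W(k)<-D$ for some $k\ne0$. For all sufficiently small $p$, there is a state from which $\bar\rho=1$ is not reachable.*

*Proof.* Define
$$E(\mu)=D\int\mu\log\mu+\frac12\int\mu\,(W*\mu),\qquad \zeta=D\log\mu+W*\mu,\qquad I=\int\mu|\nabla\zeta|^2 .$$
Since $\|\rho-\mu\|_1\le2p$, admissible solutions satisfy
$$\dot E=-I+\int\mu\nabla\zeta\cdot f*(\rho-\mu)\le-I+2pF\sqrt I. \tag{13}$$
For $\mu_0=1+\epsilon\cos(2\pi k\cdot x)$,
$$E(\mu_0)-E(1)=\frac{\epsilon^2}4\big(D+\hat W(k)\big)+O(\epsilon^3).$$
Fix $\epsilon$ so that this is negative. Suppose that $1$ is reachable from states with this $\mu_0$ along a sequence $p_n\to0$.

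Fix $c\in(E(\mu_0),E(1))$. By Theorem 1, the $n$th solution reaches the level $E=c$ for a first time. Let $\mu_n$ be its profile then. By (13), $I(\mu_n)\le4p_n^2F^2$.

The functions $g_n=\sqrt{\mu_n}\,e^{W*\mu_n/(2D)}$ are bounded in $L^2$ and satisfy $\|\nabla g_n\|_2^2\le CI(\mu_n)\to0$. Along a subsequence, $g_n$ tends to a constant in $H^1$, and $W*\mu_n$ converges uniformly. By Sobolev embedding, $\mu_n$ converges in some $L^s$ with $s>1$. The limit is a fixed point of $\Pi$ with energy $c$. Thus the energies of fixed points fill an interval.

We exclude this by a classical Sard-type argument [14]. On the positive continuous probability densities, $E$ is smooth, and the fixed points of $\Pi$ are critical points of $E$. The map $\mu\mapsto\mu-\Pi[\mu]$ is smooth, and its derivative is the identity minus a compact operator. By Lyapunov–Schmidt reduction, the fixed points near any given one lie on a smooth finite-dimensional submanifold. Sard's theorem, applied to the restriction of $E$, shows that their energies form a null set. Countably many such neighborhoods cover all fixed points, which is a contradiction. ∎

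**Corollary 1.** *For a potential kernel, the following are equivalent:*

*(i) $\hat W(k)\ge0$ for all $k\neq0$;*

*(ii) for all $D>0$, $\bar\rho\in\mathcal P$ and $p>\hat p$, the target is globally stabilizable.*

*Proof.* If (i) holds, then $\gamma=0$ and Theorem 4 applies. If $\hat W(k)<0$ for some $k\ne0$, apply Theorem 7 with $D<-\hat W(k)$. ∎

## 5. Conclusions

The smallness and isotropy hypotheses of [1] are not needed for convergence of the closed-loop equations. What limits global regulation is the positivity of the plastic density. For potential kernels of any strength, condition (9) guarantees positivity together with global exponential stability. None of its three terms can be dropped, and the constant $1/2$ is optimal.

Several questions remain open. We do not determine the exact threshold for every individual kernel and target, and we do not treat $p=1/2$ in Theorem 3. We do not claim that the exponential dependence on $H$ is optimal. The transfer time can be long, since it depends on the mixing constants of Lemma 1. As in [1], the feedback is centralized, relies on the model, and is analyzed at the continuum level.

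## Appendix A. Mixing and steady states of the non-plastic followers

*Proof of Lemma 1.* We use Aronson's theorem [15]. For $|v|\le F$ and $0<\tau=t-s\le1$, the fundamental solution on $\mathbb R^d$ lies between
$$C^{-1}\tau^{-d/2}e^{-C|x-y|^2/\tau}\quad\text{and}\quad C\tau^{-d/2}e^{-|x-y|^2/(C\tau)},$$
with $C=C(d,D,F)$. After periodization, the kernel $\Gamma$ of $U(t,s)$ satisfies $\int\Gamma\,dy\le C$ for $\tau\le1$, and $c\le\Gamma\le C$ for $\tau\in[1/2,1]$, with $0<c<1$.

Since $U$ preserves mass and positivity, this gives the two-sided bound in (a), already for $t\ge s+1/2$. It also gives the first bound in (b). If $\int\xi=0$, we may replace $\Gamma$ by $\Gamma-c\ge0$, so
$$\|U(s+1,s)\xi\|_1\le(1-c)\|\xi\|_1. \tag{14}$$
Iterating (14), and using $\Gamma\le C$ on the last unit interval, proves the second bound in (b).

For the remaining claims, write
$$\xi(t)=e^{D(t-s)\Delta}\xi(s)-\int_s^t\nabla\cdot e^{D(t-\tau)\Delta}(\xi v)(\tau)\,d\tau .$$
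For $\tau\le1$, the operator $\nabla e^{D\tau\Delta}$ has norm $O(\tau^{-1/2})$ on $L^\infty$, and norm $O(\tau^{-3/4})$ from $L^\infty$ to $C^{1/2}$. The second estimate, used on $[t-1/2,t]$, gives the Hölder bound in (a). The first, with $\xi(s)=\nabla\cdot g$ and the singular Grönwall lemma [16, Sec. 7.1], gives (c) for $t-s\le1$. For larger times, (c) follows from (b) after decreasing $\lambda$. ∎

For the stationary drift $f*\nu$, (14) makes $U(1,0)$ a strict contraction on probability densities. Its unique fixed point is stationary, since $U(t,0)$ commutes with $U(1,0)$. It is positive by (a) and smooth by elliptic regularity. This defines $\Pi[\nu]$.

## Appendix B. A bound on concentration

The following estimate is in the spirit of the symmetrization results of Talenti and Bandle [17, 18]. We give a direct proof.

**Lemma 3.** *Let $\mu$ be a probability density solving $\mu_t=\Delta\mu-\nabla\cdot(\mu v)$ on $[0,t_*]$, with the regularity of an admissible solution. Let $\mathcal I,Q$ be continuous and positive on $(0,m_0]$, with $Q/\mathcal I^2$ integrable. Suppose that every set $\mathcal A$ of measure $m\in(0,m_0]$ has perimeter at least $\mathcal I(m)$ and satisfies $-\int_{\mathcal A}\nabla\cdot v<Q(m)$ at all times. If $\mu_0\le k_0:=2/m_0$, then*
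$$\mu\le k_*:=k_0\exp\int_0^{m_0}\frac Q{\mathcal I^2}\qquad\text{on }[0,t_*].$$

*Proof.* Let $\bar m:[k_0,k_*]\to[0,m_0]$ be the inverse of $m\mapsto k_0\exp\int_m^{m_0}Q/\mathcal I^2$, extended by zero beyond $k_*$. Put
$$\bar J(k)=\int_k^\infty\bar m,\qquad J(k,t)=\int_\Omega(\mu-k)_+ .$$
Then $\bar J$ is $C^1$, and $\bar J''=\mathcal I(\bar m)^2/(kQ(\bar m))$ on $(k_0,k_*)$. It suffices to show that $J\le\bar J$ for $k\ge k_0$.

Otherwise, $J-\bar J$ has a positive maximum on $[k_0,\infty)\times[0,t_*]$, at a point $(k,t)$ with $t>0$. We have $k>k_0$, because the right derivative of $J-\bar J$ at $k_0$ is $m_0-|\{\mu>k_0\}|\ge m_0/2$.

The convex function $J(\cdot,t)$ is touched from above at $k$ by a $C^1$ function, so it is differentiable there. Hence $|\{\mu=k\}|=0$ and $m:=|\{\mu>k\}|=\bar m(k)$. Since $J(k,t)>0$, we have $m>0$, and so $k<k_*$.

Let $\mathcal D=-\int_{\{\mu>k\}}\Delta\mu$. Using $\int\nabla\cdot[(\mu-k)_+v]=0$, the left time derivative satisfies
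$$0\le J_t(k,t)=-\mathcal D-k\int_{\{\mu>k\}}\nabla\cdot v<-\mathcal D+kQ(m). \tag{15}$$

Now let $\psi_\tau(s)=\tau^{-2}(\tau-|s-k|)_+$ and send $\tau\to0$. We have three estimates.

- The integral $\int\psi_\tau(\mu)$ is the second difference quotient of $J$ at $k$. By maximality, it is at most $\bar J''(k)+o(1)$.
- Integration by parts gives $\int\psi_\tau(\mu)|\nabla\mu|^2\to\mathcal D$.
- The coarea formula and the isoperimetric hypothesis give $\int\psi_\tau(\mu)|\nabla\mu|\ge\mathcal I(m)-o(1)$.

By the Cauchy–Schwarz inequality, $\mathcal I(m)^2\le\mathcal D\,\bar J''(k)$. This means $\mathcal D\ge kQ(m)$, which contradicts (15). ∎
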